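# Certifying Büchi Emptiness of Petri Nets with Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petri nets whose tokens carry data model systems with unboundedly many named processes. We determine for which data domains their Büchi emptiness can be certified. In our nets each token carries one value, and there are no fresh names and no whole-place operations. For data compared by equality, or by finitely many nested equivalence relations, we give sound and complete finite certificates. A certificate consists of a reachability invariant and a sequence of weighted topological numberings. It follows that Büchi emptiness and action-based LTL model checking are decidable for these nets, even with arbitrarily many initial processes. We then classify all ω-categorical domains with a finite relational signature: emptiness has a sound and complete certifier iff it is decidable iff the domain is monadically stable. We give no complexity bound.

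## 1 Introduction

A model checker that reports a liveness property as true should be able to justify its answer. Wimmer, Herbreteau and van de Pol [22] showed how to do this for timed Büchi automata. Their certificate is a finite set of symbolic states, closed under successors up to subsumption, with a numbering that never increases and that decreases at accepting states. They develop the method for abstract self-simulating transition systems, and close by asking for further applications among well-structured systems.

For such systems, certification has a second use. Non-emptiness always has a finite witness, namely a lasso. A complete format for emptiness certificates therefore gives a decision procedure, even when no algorithm is known to construct the invariant. The difficulty is completeness. A plain numbering bounds the number of accepting visits on all runs, and an empty Petri net need not have such a bound. For some well-structured systems no complete format can exist.

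We locate the boundary for Petri nets with data. Below it, the certificates of [22] can be completed, which gives new decidability results. Above it, no complete certificates exist in any format.

### 1.1 Related Work

*Liveness.* Action-based linear-time properties are decidable for ordinary Petri nets [6] and for rendezvous networks of finite-state processes [7]. Blondin, Finkel and Goubault-Larrecq [2] treat a class of well-structured systems that have Karp–Miller trees. Büchi emptiness is undecidable for lossy counter machines and reset nets [18]. Resets can be simulated with ordered data [17] or with fresh names [19].

*Unordered data.* When data are only compared for equality, coverability and termination are decidable [17]. The closest results to ours are the coverability trees of Hofman et al. [10] and the decidability of mutual reachability by Kamiński and Lasota [12]. For reachability, which we do not use, see [24]. To our knowledge, Büchi emptiness was open already for this domain. Lasota [15] proposed to classify homogeneous data domains by the decidability of coverability and related problems; see also [16].

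*Techniques.* Removing edges by repeated linear programming goes back to Kosaraju and Sullivan [13]; see [23] for the corresponding ranking functions. Summing permuted copies of a data vector is used in [10, 11]. Our two undecidability gadgets adapt [18] and [15, 16]. The model theory that we use is from [1, 3, 4, 14, 20, 21].

*Contributions.*

- We give sound and complete emptiness certificates for nets over equality and over nested equivalences of any finite depth (Theorems 1 and 3).
- We deduce that Büchi emptiness and action-based LTL are decidable for these nets (Theorem 4). This includes parameterized initial configurations, for which the least invariant is not computable.
- We show that, among ω-categorical domains with a finite relational signature, certificates exist only for the domains representable by nested equivalences (Theorem 5).

The proofs are collected in the appendix.

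## 2 Petri Nets with Data and Model Checking

This section introduces the nets, their symbolic configurations, and subsumption.

### 2.1 Verification Problems for Nets with Data

A *data domain* $\mathbb A$ is a countable structure with a finite relational signature that is ω-categorical. This means that its automorphism group has finitely many orbits on $n$-tuples, for every $n$. Its elements are called *atoms*. Examples are $(\mathbb N,=)$, $(\mathbb Q,<)$ and the random graph.

A *net over* $\mathbb A$ has a finite set $Q$ of control states, an initial state $q_0$, accepting states $F\subseteq Q$, a finite set $P$ of places, and finitely many transitions. A transition has a source and a target in $Q$, a first-order guard $\gamma(x_1,\dots,x_n)$, and input and output multisets of pairs $(p,x_i)$.

A *configuration* is a control state with a finite multiset of tokens $(p,a)\in P\times\mathbb A$. To fire a transition, one chooses atoms that satisfy the guard, removes the input tokens and adds the output tokens. A transition cannot require an atom to be absent from the configuration.

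A *Büchi run* is an infinite run that visits $F$ infinitely often. The net is *empty* if it has no Büchi run from $(q_0,\emptyset)$. A *sound and complete certifier* for $\mathbb A$ is a terminating algorithm that takes a net and a string, such that a net is empty iff some string is accepted with it.

### 2.2 Nested Nets and Symbolic Configurations

Fix $h\ge0$. Let $V=\mathbb N^{\le h}$ be the infinitely branching tree of depth $h$, and let $G$ be its automorphism group. We write $V_k$ for the nodes of depth $k$, and $V_{\le k}$ for those of depth at most $k$.

**Definition 1.** A domain is *nested* if, for some $h$, its atoms can be identified with the pairs $(\theta,\nu)$ in such a way that $G$ acts by automorphisms. Here $\theta$ ranges over a finite set of tags, each with a depth $d(\theta)\le h$, and $\nu$ ranges over $V_{d(\theta)}$.

Equality is the case $h=1$. Depth two describes, for instance, threads grouped into processes.

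A *nested net* places its tokens directly on $V$. Its transitions are tuples $(q,\alpha,\beta,q')$ with finitely supported $\alpha,\beta:V\times P\to\mathbb N$. Their images under $G$ are called *instances*. A *symbolic configuration* is a control state with a map $M:V\times P\to\mathbb N\cup\{\omega\}$. We usually leave the control state implicit. An instance with $\alpha\le M$ gives a *step* $M\to M-\alpha+\beta$, where $\omega\pm n=\omega$. Its *effect* is $\beta-\alpha$. A configuration is *concrete* if it has finitely many tokens.

The *type* of a node is defined from the leaves upwards. It records the node's number of tokens on each place and its number of children of each type, all in $\mathbb N\cup\{\omega\}$. The type of a configuration is its control state together with the type of the root.

We only consider configurations in which finitely many types occur. Steps preserve this property, and types are then finite objects. Two subtrees, or two configurations, are isomorphic iff they have the same type. A child type is *abundant* at a node if it occurs there $\omega$ times. The finitely many children of the other types are *rare*.

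We always add transitions that delete a single token without changing the control state. This does not affect the existence of Büchi runs from concrete configurations. Indeed, only finitely many deletions can be consecutive, and omitting them disables no step.

### 2.3 Subsumption

An *embedding* $e:M\to N$, between configurations with the same control state, is an injection $V\to V$ that preserves the root and the parent relation and satisfies $M(\nu,p)\le N(e\nu,p)$. We write $M\sqsubseteq N$ if there is one, and use the same notation for types. Let $[\![t]\!]$ be the set of concrete configurations that embed into the type $t$.

On any finite set, an embedding agrees with an element of $G$. Hence if $e:M\to N$ and a path $\sigma$ leads from $M$ to $M'$, then $e\sigma$ leads from $N$ to some $N'$, and $e$ embeds $M'$ into $N'$. Symbolic configurations thus form a self-simulating transition system in the sense of [22].

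A type is *reduced* if at each of its nodes, a child type that embeds into an abundant child type is equal to it.

**Proposition 1.**

1. The relation $\sqsubseteq$ on types is decidable.
2. If $s,t$ are reduced and $t\sqsubseteq s$, then every embedding of $s$ into $t$ preserves the types of all nodes.
3. Every type is $\sqsubseteq$-equivalent to a reduced type.
4. Every downward-closed set of concrete configurations is a finite union of sets $[\![t]\!]$.
5. If $[\![s]\!]\subseteq[\![t_1]\!]\cup\dots\cup[\![t_n]\!]$, then $s\sqsubseteq t_i$ for some $i$.

A *cycle* is a non-empty path that returns to its control state and has total effect zero, also on the entries equal to $\omega$. It is *accepting* if it visits $F$.

**Proposition 2.** A concrete configuration of a nested net has a Büchi run iff it can reach a configuration that lies on an accepting cycle.

*Example.* Let $h=1$. A process is a node of depth one that holds one token from $\{a,\bar a\}$ and one from $\{b,\bar b\}$. There is one control state, and it is accepting. Apart from deletions there is one transition. It picks a process $\{a,\bar b\}$ and a process $\{\bar a,b\}$ and exchanges their second tokens. In the initial type $t_0$, all four kinds of process are abundant.

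Every run from $[\![t_0]\!]$ is finite, but the lengths of these runs are unbounded. So no finite invariant has a topological numbering in the sense of [22].

## 3 Certificates for Nested Nets

We first show that cycles never need subsumption. We then add weights to the numberings, and finally prove that these weights always suffice.

### 3.1 Reachability Invariants

**Definition 2.** An *invariant* is a finite $\sqsubseteq$-antichain $I$ of reduced configuration types such that every successor of a configuration with type in $I$ embeds into a type in $I$. We put $[\![I]\!]=\bigcup_{t\in I}[\![t]\!]$. A step is *tight* if both of its ends have types in $I$.

**Proposition 3.** Let $I$ be an invariant. Every cycle that starts in a configuration with type in $I$ consists of tight steps.

A certifier may therefore ignore all steps that need a proper subsumption. Timed automata behave differently: their Büchi problem stays PSPACE-hard when a subsumption graph is given [9].

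### 3.2 Weighted Numberings

Fix an invariant $I$. An *edge* is a $G$-orbit of tight steps. For a set $E$ of edges, an *$E$-path* is a path all of whose steps belong to edges in $E$.

Let $M$ have its type in $I$. The *position* $\mathrm{pos}_M(\nu)$ consists of the control state and the sequence of types on the branch from the root to $\nu$. Two pairs $(M,\nu)$ have the same position iff they lie in the same $G$-orbit. Let $\sim_E$ be the least equivalence on positions such that
$$\mathrm{pos}_M(\nu)\sim_E\mathrm{pos}_{M'}(\nu)\qquad\text{for every step }M\to M'\text{ in }E\text{ and every }\nu\in V .$$

A *resource* is a place or a node type that occurs in $I$. For a tight step $\tau$, let $\delta_\tau(\nu,r)$ be the change of resource $r$ at node $\nu$. For a place, this is the effect of $\tau$. For a type $r$, it is the number of children of $\nu$ that acquire type $r$, minus the number that lose it. The function $\delta_\tau$ has finite support.

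There are finitely many edges and positions, and all these data are computable. To see this, number the children of each type at each node by $0,1,2,\dots$. Suppose an instance touches at most $n$ nodes, ancestors included. Up to an automorphism of $M$, the instance and one further node use only the numbers $0,\dots,n$.

**Definition 3.** Let $f:I\to\mathbb Z$, and let $w$ assign an integer to each pair of a position and a resource. The *drift* of a tight step $\tau:M\to M'$ is
$$f(M')-f(M)+\sum_{\nu,r}w(\mathrm{pos}_M(\nu),r)\,\delta_\tau(\nu,r).$$
It depends only on the edge of $\tau$. The pair $(f,w)$ is a *numbering of* $E$ if $\sim_E$-equivalent positions have equal weights and every edge in $E$ has drift at most $0$.

The case $w=0$ corresponds to the numberings of [22]. A *certificate* is a set $I$ together with a sequence $(f_1,w_1),\dots,(f_\ell,w_\ell)$. It is checked against an initial type $t_0$ as follows.

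**Algorithm 1 (certifier for nested nets).**

1. Reject unless $I$ is an invariant and $t_0\sqsubseteq t$ for some $t\in I$.
2. Let $E$ be the set of all edges.
3. For $i=1,\dots,\ell$: reject unless $(f_i,w_i)$ is a numbering of $E$, and then remove from $E$ the edges of negative drift.
4. Accept iff no edge in $E$ leaves an accepting control state.

As edges disappear, $\sim_E$ becomes finer. Later numberings can therefore distinguish nodes that earlier ones had to treat alike.

**Theorem 1.** If Algorithm 1 accepts, then no configuration in $[\![I]\!]$, and hence none in $[\![t_0]\!]$, has a Büchi run.

In the example, take $I=\{t_0\}$. Deletions are not tight, so there is a single edge. Giving weight $1$ to the child type $\{a,\bar b\}$ at the root removes it.

### 3.3 Completeness and Decidability

If no numbering removes an edge, linear duality gives a flow that conserves every resource on each $\sim_E$-class. A cycle needs more: it must conserve every resource at each individual node. To close this gap we let the nodes exchange their roles. The net restricts the possible exchanges, and performing them consumes resources too. The next proposition deals with the first difficulty.

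A *coloured forest* is a countable forest of finite height with finitely many colours, in which nodes of equal colour have isomorphic coloured subtrees. For a function $\varphi$ on the nodes and an automorphism $g$, put $(g\varphi)(x)=\varphi(g^{-1}x)$.

**Proposition 4.** Let $T$ be a coloured tree, and let $A$ be its group of colour-preserving automorphisms. Let $\Lambda\supseteq A$ be a group of automorphisms of the underlying tree, each of which changes the colour of only finitely many nodes. Suppose that $\varphi:T\to\mathbb Z^d$ has finite support and sums to zero on every $\Lambda$-orbit. Then
$$g_1\varphi+\dots+g_n\varphi=0$$
for some $g_1,\dots,g_n\in\Lambda$ with $g_1=\mathrm{id}$.

A convexity argument deals with the cost of the exchanges. Applying both arguments one level of the tree at a time gives our main technical result.

**Theorem 2.** Let $E$ be a set of edges of an invariant. Suppose that every numbering of $E$ has drift zero on all of $E$. Then every non-empty $E$-path is a prefix of a cycle.

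**Theorem 3.** For a nested net, suppose that no configuration in $[\![t_0]\!]$ has a Büchi run. Then Algorithm 1 accepts some certificate. Moreover, any invariant $I$ that covers $t_0$, and for which $[\![I]\!]$ contains no configuration with a Büchi run, can be used in it.

**Theorem 4.** Given a nested net of any depth and a type $t_0$, it is decidable whether some configuration in $[\![t_0]\!]$ has a Büchi run. It is also decidable whether all infinite runs from $[\![t_0]\!]$ satisfy a given LTL formula over the names of the transitions.

The type $t_0$ can describe a single concrete configuration. It can also describe arbitrarily many distinct processes, each with its own unbounded counters.

*Remark.* In the second case, the least invariant cannot be computed. Start with arbitrarily many nodes that each hold one token *idle*. Store each counter of a reset net at a marked node. To reset the counter, move its mark to a node that is still idle, and consume that node's *idle* token. This simulates all finite runs of the reset net. The least invariant would tell whether the counters at marked nodes are bounded, which is undecidable [5]. It is therefore essential that the certifier accepts any suitable invariant, as in [22].

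## 4 Incorporating Other Data Domains

We now ask whether some other format could handle further domains. A structure is *stable* if no formula $\phi(\bar x,\bar y)$ has the *order property*, that is, admits arbitrarily long sequences with $\phi(\bar a_i,\bar b_j)\Leftrightarrow i<j$. It is *monadically stable* if every expansion of a model of its theory by unary predicates is stable.

**Definition 4.** In the following, formulas may have parameters.

- A domain *has a chain* if some formula defines a strict partial order on atoms with an infinite ascending sequence.
- A domain *has a list* if there are a formula $\psi$, distinct atoms $u_0,u_1,\dots$ and atoms $z_1,z_2,\dots$ such that
$$\psi(u_i,u_j,z_l)\iff\{i,j\}=\{l-1,l\}.\tag{L}$$

For example, $(\mathbb Q,<)$ has a chain and the random graph has a list.

**Proposition 5.** A data domain that is not monadically stable has a chain or a list.

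**Proposition 6.** If a data domain has a chain or a list, then the set of empty nets over it is not recursively enumerable.

**Theorem 5.** Let $\mathbb A$ be a countable ω-categorical structure with a finite relational signature. The following are equivalent.

1. Büchi emptiness of nets over $\mathbb A$ has a sound and complete certifier.
2. Büchi emptiness of nets over $\mathbb A$ is decidable.
3. $\mathbb A$ is nested.
4. $\mathbb A$ is monadically stable.

The theorem does not assume that nets over $\mathbb A$ are well-structured. It shows that Algorithm 1, after a translation, serves every such domain that has a complete certifier at all.

## 5 Conclusion

Reachability invariants with weighted numberings certify Büchi emptiness for nets over nested data, and their completeness makes the problem decidable. No other ω-categorical domain with a finite relational signature has complete certificates.

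Several questions remain. First, our procedure enumerates certificates and gives no complexity bound. Second, the certifier has been neither implemented nor verified in a proof assistant. Its soundness does not depend on Section 3.3 or Section 4, which should help such a verification. Finally, one may ask whether mutual reachability, which is decidable for equality [12], is decidable over all nested domains.

## Appendix

### Proof of Proposition 1

We argue about node types, by induction on their height.

(1) We have $s\sqsubseteq t$ iff the following three conditions hold:

- on each place, the root of $s$ has at most as many tokens as the root of $t$;
- every abundant child type of $s$ is below an abundant child type of $t$;
- the rare children of $s$ map injectively to children of $t$ that are above them.

The conditions are necessary because $t$ has finitely many rare children. They are sufficient because an abundant type has room for countably many children. They can be checked recursively.

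(2) Let $e$ embed $s$ into $t$, and let $e'$ embed $t$ into $s$. The roots then carry the same tokens. By induction, $\sqsubseteq$ is antisymmetric on the child types. The abundant child types of $s$ and of $t$ form two antichains that dominate each other, so they are the same set $S$.

No rare child is below a type in $S$. Hence $e$ and $e'$ map rare children to rare children, and $e'e$ permutes the rare children of $s$. Types can only grow along the cycles of this permutation. So $e$ is a type-preserving bijection between the rare children of $s$ and those of $t$.

The other children of $s$ must then go to children with types in $S$. As $S$ is an antichain, their types are preserved too. Thus $s=t$, and the induction hypothesis applies to the subtree of each child.

(3) Replace the child types by equivalent reduced ones. Then delete every child type that is strictly below an abundant one. The maximal abundant types remain, and they absorb the deleted children.

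(4) We use the following standard facts [8].

- In a well-quasi-order, each downward-closed set is a finite union of ideals.
- Ideals of $\mathbb N^P$ are given by vectors over $\mathbb N\cup\{\omega\}$, and ideals of a product are products of ideals.
- Finite multisets over a well-quasi-order $X$ are well-quasi-ordered by embedding. An ideal of such multisets is given by finitely many ideals of $X$ that may each supply one element, and finitely many that may supply any number.

A concrete configuration is a control state and a finite tree of bounded height labelled by $\mathbb N^P$, padded with empty subtrees. Applied level by level, these facts show that concrete configurations are well-quasi-ordered. They also describe each ideal by a type, once we add $\omega$ empty children at each inner node.

(5) The set $[\![s]\!]$ is directed, so it is contained in a single $[\![t]\!]$ with $t=t_i$. We show that this implies $s\sqsubseteq t$. The condition on root tokens is clear.

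For each child type $c$ of $s$, choose $m_c\in[\![c]\!]$ that lies outside $[\![c']\!]$ for all child types $c'$ of $t$ with $c\not\sqsubseteq c'$. This is possible by induction and directedness. Let $n$ exceed the number of rare children of $t$. Form a concrete tree with one copy of $m_c$ for each rare child of type $c$, and $n$ copies for each abundant $c$. It belongs to $[\![s]\!]$, so it embeds into $t$. This embedding establishes the other two conditions in (1). ∎

### Proof of Proposition 2

An accepting cycle can be repeated forever. Conversely, concrete configurations are well-quasi-ordered, so a Büchi run contains a non-empty path from an accepting configuration $m$ to some $m'$ with an embedding $e:m\to m'$.

Choose $n$ such that the finite tree $W=\{0,\dots,n\}^{\le h}$ contains the support of $m$ and its image under $e$. Some automorphism $g$ of $W$ agrees with $e$ on that support. Extend $g$ to $V$ by $g(\nu\nu')=(g\nu)\nu'$, where $\nu$ is the longest prefix in $W$. Then $g$ has a finite order $r$, and $gm\le m'$.

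By deleting surplus tokens we get a path $\sigma$ from $m$ to $gm$. The concatenation of $\sigma,g\sigma,\dots,g^{r-1}\sigma$ leads from $m$ to $m$. It is an accepting cycle. ∎

### Proof of Proposition 3

Let the cycle start in $M$ and pass through $M'$, and let $\sigma$ be its part from $M'$ back to $M$. Since $I$ is an invariant, there is an embedding $e:M'\to N'$ where $N'$ has its type in $I$. The path $e\sigma$ leads from $N'$ to some $N$, and $e$ embeds $M$ into $N$. In turn there is an embedding $e':N\to N''$ where $N''$ has its type in $I$.

As $I$ is an antichain, $M$ and $N''$ have the same type. By Proposition 1(2), $e'e:M\to N''$ preserves all types.

We show from the leaves upwards that $\nu$ has the same type in $M'$ as $e\nu$ has in $N'$. For the root this proves the proposition.

*Tokens.* We have $M(\nu,p)\le N(e\nu,p)\le N''(e'e\nu,p)=M(\nu,p)$. Subtracting the effect of $\sigma$ gives $M'(\nu,p)=N'(e\nu,p)$.

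*Children.* By induction, $e:M'\to N'$ preserves the types of the children of $\nu$. Let $\mu$ be a child of $e\nu$ outside the image of $e$. The path $e\sigma$ does not touch its subtree, so $\mu$ has the same type $c$ in $N'$ and in $N$.

The node $e'\mu$ is outside the image of $e'e$. Since $e'e$ preserves types, that image contains all rare children of $e'e\nu$. Hence the type $s$ of $e'\mu$ is abundant at $\nu$ in $M$, and $c\sqsubseteq s$.

The configurations $M$ and $M'$ differ at finitely many nodes. So $s$ is abundant at $\nu$ in $M'$, and therefore at $e\nu$ in $N'$. As $N'$ is reduced, $c=s$. The children outside the image of $e$ thus only add to multiplicities that are already $\omega$. ∎

### Proof of Theorem 1

Suppose that a configuration in $[\![I]\!]$ has a Büchi run. The set $[\![I]\!]$ is closed under steps, so by Proposition 2 some $m\in[\![I]\!]$ lies on an accepting cycle. Choose $M\ge m$ with its type in $I$. The same cycle can be fired from $M$, and by Proposition 3 its steps are tight.

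Suppose that this cycle is an $E$-path and that $(f,w)$ is a numbering of $E$. Along the cycle each node stays in one $\sim_E$-class, so its weights are constant. For each $\nu$ and $r$, the values $\delta_\tau(\nu,r)$ sum to zero over the cycle, because the total effect is zero and every child returns to its type. The differences of $f$ also sum to zero.

Thus the drifts sum to zero. None is positive, so all are zero. Consequently no edge of the cycle is ever removed, and line 4 rejects. ∎

### Proof of Proposition 4

Write $\mathrm{pos}(x)$ for the sequence of colours on the branch from the root to $x$.

*The case $\Lambda=A$.* Number the children of each colour at each node by $0,1,2,\dots$. A node is then given by its position and a sequence of numbers. Choose $n$ larger than all numbers that occur in the support of $\varphi$.

For each non-root position, consider the automorphism that cyclically shifts the available numbers below $n$ at that position and keeps all other numbers. These automorphisms commute and generate a finite group $K\subseteq A$. Any two nodes with the same position and with numbers below $n$ lie in the same $K$-orbit. In particular, the $A$-orbits are exactly the positions, and $\varphi$ sums to zero on each $K$-orbit. Hence $\sum_{a\in K}a\varphi=0$.

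*The general case.* We prove the following claim for coloured forests, under the same assumptions on $\Lambda$. A *random element* is one drawn uniformly from a finite non-empty list, with repetitions allowed.

> **Claim.** For every finite set $X$ of nodes there is a random $g\in\Lambda$ such that, for $x\in X$, the distribution of $\mathrm{pos}(gx)$ depends only on the $\Lambda$-orbit of $x$.

The claim suffices. Apply it to the support of $\varphi$, and let $g_1,\dots,g_n$ be the list. Then $\sum_i g_i\varphi$ sums to zero on every position. By the first case, $\sum_{a\in K}\sum_i ag_i\varphi=0$ for some finite group $K\subseteq A$. After applying $g_1^{-1}$, one of the terms is $\varphi$ itself.

We prove the claim by induction on the number of levels. The empty forest is trivial.

Roots of the same colour lie in the same orbit. So the set $N$ of roots with a finite $\Lambda$-orbit is finite. Call a root *common* if infinitely many roots share its colour. Every infinite orbit of roots contains a common root.

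Let $T_N$ be the union of the trees rooted in $N$, and let $T_b$ be the tree with root $b$. The *blocks* are $T_N$ and the trees $T_b$ with $b\notin N$ that meet $X$. We choose a random $u_B\in\Lambda$ for each block $B$, and then combine these elements.

*Step 1: the block $T_N$.* Let $H$ be the pointwise stabilizer of $N$ in $\Lambda$. It is normal and has finite index. Fix a set $C$ of coset representatives.

Recolour each node of the forest $T_N\setminus N$ by the pair of its colour and its root in $N$. The group that $H$ induces on this forest satisfies our assumptions, because colour-preserving automorphisms extend to $T$ by the identity. The induction hypothesis, applied to the nodes of $\bigcup_{c\in C}cX$ in this forest, gives a random $v\in H$.

Put $u_{T_N}=vc$, where $c\in C$ is uniform and independent of $v$. Let $x\in X\cap T_N$. By normality, the $H$-orbit of $cx$ is uniform among the $H$-orbits contained in $\Lambda x$. Given $c$, the distribution of $\mathrm{pos}(vcx)$ depends only on that $H$-orbit. So the distribution of $\mathrm{pos}(u_{T_N}x)$ depends only on $\Lambda x$.

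*Step 2: the other blocks.* Let $O$ be an infinite orbit of roots, and fix a common root $o\in O$. For each block $T_b$ with $b\in O$, choose $r_b\in\Lambda$ with $r_bb=o$.

Apply the induction hypothesis to the forest $T_o\setminus\{o\}$, the group induced by the stabilizer of $o$, and the nodes of $\bigcup_b r_b(X\cap T_b)$ in this forest. This gives a random $v$ in the stabilizer. Put $u_{T_b}=vr_b$.

Two nodes of $T_o$ in the same $\Lambda$-orbit are in the same orbit of the stabilizer. So for $x\in X\cap T_b$, the distribution of $\mathrm{pos}(u_{T_b}x)$ depends only on $\Lambda x$, and not on $b$.

*Step 3: combining the blocks.* Fix an outcome of all the $u_B$. We construct $g\in\Lambda$ with $\mathrm{pos}(gx)=\mathrm{pos}(u_Bx)$ for every block $B$ and all $x\in B$. This proves the claim.

Start with $g=\mathrm{id}$ and treat the blocks one at a time, with $T_N$ last. Suppose that $g$ is correct on the blocks treated so far. Their images under $g$ are finitely many trees with common roots.

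For the next block $B$, put $u=u_Bg^{-1}$. On all but finitely many trees, $u$ preserves every colour. Since the earlier images have common roots, some $a\in A$ moves them onto such trees and fixes $gB$ pointwise. Then $uag$ agrees with $u_B$ on $B$. On the earlier blocks it gives the same positions as $g$. Replace $g$ by $uag$ and continue. ∎

### Proof of Theorem 2

Drift is linear in the pair $(f,w)$, where $w$ ranges over the weights that are constant on $\sim_E$-classes. By assumption, no such pair has drifts on $E$ that are all non-positive and not all zero. By Stiemke's theorem of the alternative, there are integers $x_e>0$, for $e\in E$, such that $\sum_e x_e\,\mathrm{drift}(e)=0$ for all these pairs. Explicitly:

- **(B1)** $x$ is a circulation in the multigraph with vertices $I$ and edges $E$.
- **(B2)** For each $\sim_E$-class and each resource $r$, the changes $\delta(\nu,r)$ at the nodes of that class sum to zero, when each edge $e$ is counted $x_e$ times.

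Call an $E$-path *balanced* if its edge counts satisfy (B1) and (B2). The two ends of a balanced path have the same type. For $0\le k\le h+1$, call an $E$-path *$k$-closed* if

- it is balanced,
- every node of depth at most $k$ has the same type at both ends, and
- its effect is zero at every node of depth less than $k$.

We prove by induction on $k$:
$$\text{every }E\text{-path is a prefix of a }k\text{-closed path.}\tag{$C_k$}$$
The statement $(C_{h+1})$ implies the theorem.

**Base case.** Let $\sigma$ be an $E$-path. Restrict $x$ to the connected component of the multigraph that contains $\sigma$. This preserves (B1) and (B2), since each $\sim_E$-class belongs to one component.

For large $n$, subtracting the edge counts of $\sigma$ from $nx$ leaves a positive count on every edge of the component. By Euler's theorem, these are the counts of a walk from the end of $\sigma$ to its start. Configurations of equal type are isomorphic, so this walk lifts to a continuation of $\sigma$. The resulting path has edge counts $nx$ and is $0$-closed.

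**Inductive step.** Assume $(C_k)$ with $k\le h$, and fix a configuration $M$ with its type in $I$. The *flux* of an $E$-path is the sum of the $\delta_\tau$ over its steps, restricted to the nodes in $V_k$.

*(a) Fluxes can be added.* A $k$-closed path $\sigma$ from $M$ ends in $aM$ for some $a\in G$ that fixes $V_{\le k}$ pointwise. If $\sigma'$ is another $k$-closed path from $M$, let $\sigma*\sigma'$ be $\sigma$ followed by $a\sigma'$. This path is $k$-closed, and its flux is the sum of the two fluxes. So the fluxes of the $k$-closed paths from $M$ form an additive monoid $\Phi$.

*(b) The group of exchanges.* Consider the $g\in G$ such that some $E$-path, possibly empty, leads from $M$ to $gM$. They are closed under products. Let $\Lambda$ be the set of their restrictions to $V_{\le k}$.

The set $\Lambda$ is a group. Indeed, by $(C_k)$ a path from $M$ to $gM$ has a continuation $\rho'$ that ends in $aM$, where $a$ fixes $V_{\le k}$. Then $g^{-1}\rho'$ leads from $M$ to $g^{-1}aM$, and $g^{-1}a$ agrees with $g^{-1}$ on $V_{\le k}$.

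Colour $V_{\le k}$ by the types in $M$. Every colour-preserving automorphism extends to an automorphism of $M$, so it lies in $\Lambda$. A path touches finitely many nodes, so each element of $\Lambda$ changes finitely many colours. Thus $\Lambda$ satisfies the assumptions of Proposition 4.

*(c) Orbits are classes.* For positions $p,p'$ of depth $k$, write $p\Rightarrow p'$ if some $E$-path takes some node from position $p$ to position $p'$. This relation is reflexive. It is transitive because positions are $G$-orbits, and it is symmetric by $(C_k)$. So it coincides with $\sim_E$.

It follows that, for $\nu,\nu'\in V_k$, we have $\mathrm{pos}_M(\nu)\sim_E\mathrm{pos}_M(\nu')$ iff some $E$-path leads from $M$ to a configuration $gM$ with $g\nu'=\nu$. That is, the classes in $V_k$ are the $\Lambda$-orbits. A node never leaves its class along an $E$-path. By (B2), every $\varphi\in\Phi$ therefore sums to zero on each $\Lambda$-orbit.

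*(d) An exchange is paid for only once.* Let $g\in\Lambda$ and $\varphi\in\Phi$. We claim that there is a $u$ such that
$$u+n\cdot g\varphi\in\Phi\qquad\text{for all }n\in\mathbb N .$$

Represent $g$ by an element of $G$ with an $E$-path $\rho$ from $M$ to $gM$. By $(C_k)$, extend $\rho$ to a $k$-closed path $\rho\rho'$, and let $u$ be its flux. Let $\sigma$ be a $k$-closed path from $M$ with flux $n\varphi$. Then $g\sigma$ is $k$-closed and leads from $gM$ to $agM$, where $a$ fixes $V_{\le k}$. The concatenation of $\rho$, $g\sigma$ and $a\rho'$ is $k$-closed and has flux $u+n\cdot g\varphi$.

*(e) Sums over positions can be cancelled.* Let $\pi$ map a flux to its sums over the positions of $M$, separately for each resource. Then $\pi(\Phi)$ is a submonoid of some $\mathbb Z^d$. We show that it is a group.

Suppose first that its convex cone is not a linear subspace. Then some linear functional $\lambda$ is non-negative on $\pi(\Phi)$ and satisfies $\lambda\pi(\varphi)>0$ for some $\varphi\in\Phi$. Letting $n$ grow in (d) gives $\lambda\pi(g\varphi)\ge0$ for all $g\in\Lambda$. By (c) and Proposition 4, there is a relation $\varphi+g_2\varphi+\dots+g_j\varphi=0$ with all $g_i\in\Lambda$. Applying $\lambda\pi$ to it gives a contradiction.

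So the cone is a subspace. For $v\in\pi(\Phi)$, the vector $-v$ is then a non-negative combination of finitely many elements of $\pi(\Phi)$, and the coefficients can be taken rational. Thus $-nv\in\pi(\Phi)$ for some $n\ge1$. Hence $-v=-nv+(n-1)v$ lies in $\pi(\Phi)$.

*(f) Closing the next level.* Take any $E$-path from $M$. By $(C_k)$, (a) and (e), it extends to a $k$-closed path $\sigma$ whose flux $\varphi$ satisfies $\pi(\varphi)=0$.

Apply Proposition 4 to the colour-preserving group itself. It gives automorphisms $a_1=\mathrm{id},a_2,\dots,a_n$ of $M$ with $\sum_i a_i\varphi=0$. So $\sigma'=a_1\sigma*\dots*a_n\sigma$ is a $k$-closed extension of $\sigma$ with flux zero. In particular, its effect vanishes on $V_{\le k}$. If $k=h$, then $\sigma'$ is $(h+1)$-closed.

Otherwise let $M'$ be the end of $\sigma'$. Since the flux is zero, the children of a node in $V_k$ that changed type have the same multiset of types before and after. Hence $M'=gM$ for some $g\in G$ that fixes $V_{\le k}$ and moves only finitely many nodes of $V_{k+1}$. Some power $g^r$ with $r\ge1$ fixes $V_{\le k+1}$. The concatenation of $\sigma',g\sigma',\dots,g^{r-1}\sigma'$ leads from $M$ to $g^rM$, and it is $(k+1)$-closed. ∎

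### Proof of Theorem 3

Let $D$ be the set of concrete configurations without a Büchi run. It is downward closed and closed under steps. By Proposition 1(3,4), $D=[\![I]\!]$ for a finite antichain $I$ of reduced types. By Proposition 1(5), $I$ covers $t_0$.

To see that $I$ is an invariant, let $M$ have its type in $I$ and consider a step to $M'=M-\alpha+\beta$. For a concrete $m'\le M'$, put $m=\max(\alpha,\,m'+\alpha-\beta)$. Then $m$ is concrete and $m\le M$, so $m\in D$. Its successor is at least $m'$, so $m'\in D$. Thus $[\![M']\!]\subseteq D$, and by Proposition 1(5) $M'$ embeds into a type in $I$.

Now let $I$ be any invariant that covers $t_0$ and satisfies $[\![I]\!]\subseteq D$. Start with the set $E$ of all edges. As long as some numbering of $E$ has a negative drift, append it to the certificate and remove the edges on which its drift is negative. This process ends with a set $E$ to which Theorem 2 applies.

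Suppose that a step in $E$ leaves an accepting configuration $M$. By Theorem 2 it begins an accepting cycle. The cycle touches finitely many nodes. Remove all tokens from the other nodes, and replace each remaining $\omega$ by a large number. This gives a concrete $m\le M$ from which the cycle can be fired. Then $m\in D$ has a Büchi run, a contradiction. So Algorithm 1 accepts. ∎

### Proof of Theorem 4

Run two searches in parallel. The first enumerates certificates and applies Algorithm 1. The second enumerates configurations in $[\![t_0]\!]$ together with paths that end in an accepting cycle. By Theorems 1 and 3 and Proposition 2, exactly one search succeeds.

For LTL, take the product of the given net with a Büchi automaton for the negated formula. This is again a nested net. The deletions are added after the product has been formed. ∎

### Facts from Model Theory

In a stable theory, $A\perp_C B$ denotes forking independence. We use its standard properties [20]: symmetry, transitivity, monotonicity, extension, and stationarity over models. We also use three known results.

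**Fact 1** (Simon [21]). If a complete theory is unstable, then some formula $\phi(x,y)$ with parameters, in two single variables, has the order property.

**Fact 2** (Baldwin and Shelah [1]; Braunfeld and Laskowski [4]). A stable theory is monadically stable if it satisfies the following condition. For every model $N$, all finite tuples with $\bar a\perp_N\bar b$, and every single element $c$, we have $\bar ac\perp_N\bar b$ or $\bar a\perp_N\bar bc$.

For stable theories this condition is the *f.s. dichotomy*, which is equivalent to monadic NIP [4]. A stable, monadically NIP theory is monadically stable [1].

**Fact 3** (Bodor [3], building on Lachlan [14]). Up to isomorphism, every countable ω-categorical monadically stable structure is obtained from the one-element structure by finitely many applications of three operations: finite disjoint union, taking countably many disjoint copies, and taking a first-order reduct. On automorphism groups, these are the direct product, the wreath product with $\mathrm{Sym}(\mathbb N)$, and the passage to a supergroup.

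### Proof of Proposition 5

We may work in a saturated elementary extension. A chain or a list involves countably many elements, parameters included. They lie in a countable model, which is isomorphic to $\mathbb A$.

*The unstable case.* We follow Shelah's argument [20]. By Fact 1, Ramsey's theorem and compactness, there are elements $a_r,b_r$ for $r\in\mathbb Q$ with $\phi(a_r,b_s)\Leftrightarrow r<s$, such that $(b_r)$ is indiscernible over the parameters of $\phi$. Call a word $\eta\in\{0,1\}^n$ *realized* if some $x$ satisfies $\phi(x,b_j)\Leftrightarrow\eta_j=1$ for $j=1,\dots,n$.

Suppose that every word is realized. By compactness there are elements $z_l$ such that, for all $j\in\mathbb N$, $\phi(z_l,b_j)$ holds iff $j\in\{l-1,l\}$. With $u_j=b_j$, the formula $x\ne y\wedge\phi(z,x)\wedge\phi(z,y)$ gives a list.

Otherwise, take a word that is not realized and sort it by swaps $10\to01$. Every sorted word is realized by some $a_r$. So some swap, at places $j$ and $j+1$, turns a word that is not realized into one that is. Let $\theta(x)$ be the conjunction of the conditions at the other places.

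By indiscernibility, for $j\le r<s\le j+1$, the set defined by $\theta(x)\wedge\phi(x,b_r)$ is strictly contained in the set defined by $\theta(x)\wedge\phi(x,b_s)$. Strict inclusion between the sets defined by $\theta(x)\wedge\phi(x,y)$ is a definable strict partial order on the elements $y$. It gives a chain.

*The stable case.* By Fact 2 and transitivity, there are a set $C$, tuples $\bar a,\bar b$ and an element $c$ with
$$\bar a\perp_C\bar b,\qquad c\not\perp_{C\bar a}\bar b,\qquad c\not\perp_{C\bar b}\bar a.\tag{$*$}$$
Choose them with $|\bar a|+|\bar b|$ minimal. Both tuples are non-empty. Suppose that $\bar b=\bar b'b$ with $\bar b'$ non-empty.

- If $c\not\perp_{C\bar a\bar b'}b$, then $\bar a,b,c$ satisfy $(*)$ over $C\bar b'$.
- If $c\perp_{C\bar a\bar b'}b$, then $\bar a,\bar b',c$ satisfy $(*)$ over $C$. Indeed, $c\perp_{C\bar a}\bar b'$ would give $c\perp_{C\bar a}\bar b$. Likewise, $c\perp_{C\bar b'}\bar a$ would give $c\perp_{C\bar b'}\bar ab$, and hence $c\perp_{C\bar b}\bar a$.

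Both cases contradict minimality. By symmetry, $\bar a$ and $\bar b$ are single elements $a$ and $b$.

Choose a model $N\supseteq C$ with $N\perp_C abc$. Then $(*)$ holds over $N$. Let $p=\mathrm{tp}(abc/N)$. In a realization of $p$, neither of the first two elements is independent over $N$ from the remaining two.

Take a sequence $u_0,u_1,\dots$ that is independent over $N$ and alternately realizes $\mathrm{tp}(a/N)$ and $\mathrm{tp}(b/N)$. Its elements are distinct, because these types are not algebraic. By stationarity and extension, choose $z_l$ that completes $u_{l-1},u_l$, in the appropriate order, to a realization of $p$, and that is independent from all the $u_i$ over $Nu_{l-1}u_l$.

Let $i\neq j$ and $\{i,j\}\ne\{l-1,l\}$. One of $u_i,u_j$ has its index outside $\{l-1,l\}$. That element is independent over $N$ from the other one together with $z_l$. So $(u_i,u_j,z_l)$ does not realize $p$.

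By stationarity, these triples have only finitely many types over $N$. Choose a formula $\chi\in p$ that belongs to none of them. Then $x\ne y\wedge(\chi(x,y,z)\vee\chi(y,x,z))$ satisfies (L). ∎

### Proof of Proposition 6

Take a deterministic two-counter machine that starts with zero counters and empties them before it halts. We construct a net that is non-empty iff the machine halts. This suffices, since non-halting is not recursively enumerable.

A *register* is a place that holds one token. The orbit of the parameters in Definition 4 is first-order definable, by the Ryll-Nardzewski theorem. The net begins by storing a tuple from this orbit in registers, so that its guards can use the order or the formula $\psi$.

*Chain.* A non-accepting initial loop fills a budget place. Counter $i$ is the number of tokens on a place $p_i$ that carry the atom in a register $r_i$. An increment takes a token from the budget, and a decrement returns one.

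The zero branch of a test replaces the atom in $r_i$ by a strictly larger one. Atoms in $r_i$ never repeat, so this sets the counter to zero. When the machine halts, the net visits an accepting state, performs this replacement for both counters, and restarts the machine.

If the machine halts, a large enough budget and the infinite ascending sequence give a Büchi run. Conversely, consider a Büchi run. After the initial loop, the sum of the budget and the two counters never increases. It decreases whenever a zero branch is taken wrongly. So from some point on the simulation is faithful, and a complete round after that point is a halting computation.

*List.* The net keeps atoms $u_0,\dots,u_n$ on a place $U$ and atoms $z_1,\dots,z_n$ on a place $Z$. It maintains that the $u_i$ are distinct and that (L) holds for these atoms. One guard establishes this for $n=1$.

A *cursor* at index $l$ consists of three registers holding $(u_{l-1},u_l,z_l)$. To advance it, the net reads $y$ from $U$ and $z$ from $Z$ such that $\psi(u_l,y,z)$ and $y\ne u_{l-1}$. By (L), this forces $y=u_{l+1}$ and $z=z_{l+1}$. Moving back is symmetric. Cursors at $1$ and at $n$ are kept permanently, and indices are compared by equality of the atoms $u_i$.

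To extend the list, the net guesses $u_{n+1}$ and $z_{n+1}$ into registers. It checks distinctness and all new instances of (L) by three nested sweeps over the old list. Only then does it add the new atoms to $U$ and $Z$. Every list built in this way is correct, and lists of every length can be built.

At some point the net stops extending the list and simulates the machine. A counter value $v$ is a cursor at index $v+1$, so zero tests are exact. The net enters an accepting loop if the machine halts. ∎

### Proof of Theorem 5

(3) ⇒ (2). The $G$-orbit of a tuple of atoms is determined by its tags and by the lengths of the common prefixes of its nodes. Each of the finitely many relations of $\mathbb A$ is a finite union of such orbits. Boolean operations and projections of such unions are computable. So each guard can be converted into a finite list of orbits.

A net over $\mathbb A$ therefore translates effectively into a nested net, whose places are pairs of a place and a tag. Theorem 4 applies, with $t_0$ the type of $(q_0,\emptyset)$.

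(2) ⇒ (1). A decision procedure is a certifier that ignores its string.

(1) ⇒ (4). A sound and complete certifier makes the set of empty nets recursively enumerable. By Propositions 5 and 6, $\mathbb A$ is monadically stable.

(4) ⇒ (3). We use Fact 3. The one-element structure is nested, with one tag of depth $0$. For a finite disjoint union, take the disjoint union of the sets of tags and the largest $h$. For countably many copies, increase $h$ and the depth of every tag by one, and let the first letter of a node name its copy. Passing to a reduct keeps all automorphisms. So each of the three operations preserves nestedness. ∎
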